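\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\Htwo}{\mathbb H^2}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
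\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Mean-Variance Selection with Redundant Assets in Generic Diffusion Markets:\\ The Greek-Matching Limit and Two Spare Securities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redundant assets make the continuous-time mean-variance portfolio non-unique. We identify the optimizer that arises as the limit of the $N$-period Markowitz portfolios, and the cost of trading only $N$ times. Portfolios are unconstrained and the interest rate is zero. The main model has $d$ uniformly elliptic diffusion factors, a smooth path-independent pricing kernel and $m\ge d$ securities with smooth European payoffs. Put $D_k=\binom{d+k}{d}-1$ and let $D_k\le m<D_{k+1}$. For almost every choice of payoffs, the optimal portfolios converge in measure. The limit matches all Greeks of the optimal wealth up to order $k$ and fits those of order $k+1$ by least squares. For $m>d$ it differs from the minimum-norm optimizer.

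For $d\ge2$ and almost every choice of payoffs, the loss has exact order $N^{-k}$ if $m\ge D_k+2$. It is $O(N^{-k}\log N)$ if $m=D_k+1$ and $O(N^{-k+1/2})$ if $m=D_k$. These two orders are exact when the matrix of Greeks loses rank at an interior point of nonzero optimal exposure, which happens for an $L^2$-open and dense set of payoffs. In the same generic sense, square-integrable optimal positions require $d+2$ securities. A delta--gamma version of the selection theorem holds for non-Markovian It\^o coefficients under boundedness, moment and rank conditions.
\end{abstract}

\tableofcontents

\medskip
\noindent\textbf{AMS subject classifications:} 91G10, 93E20, 60H30.

\noindent\textbf{Keywords:} Mean-variance portfolio selection; redundant assets; discrete trading; Greeks; degenerate volatility; prevalence.

\section{Introduction}

Dynamic mean-variance selection was solved in discrete time by Li and Ng \cite{LN} and in continuous time by Zhou and Li \cite{ZL}. Random coefficients and cone constraints were added in \cite{LZ,HZ}. These works assume a nonsingular covariance matrix of returns. The assumption fails in continuous time as soon as there are more securities than Brownian motions, for instance when options are traded alongside their underlying assets in a complete market.

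Zhang and Li \cite{Src} remove this assumption. The optimal portfolios then form a closed convex set. They show that, if this set is nonempty, a vanishing Tikhonov penalty selects its element $u^\dagger$ of least $\Htwo$-norm. They also give a market with vanishing volatility in which the set is empty. Their work suggests three questions. Which of the many optimizers is approached by an investor who trades frequently and pays no penalty? What are redundant assets worth to that investor? Is the absence of an optimizer exceptional?

We answer these questions for generic securities in a diffusion market. Let $\cE_N$ be the loss in the mean-variance objective caused by trading only at $N$ equidistant dates. With $d$ factors there are
\[
D_k=\binom{d+k}{d}-1
\]
Greeks, that is, derivatives of a price with respect to the factors, of orders $1,\dots,k$. If $D_k\le m<D_{k+1}$, then $m$ securities can typically match the Greeks of the optimal wealth up to order $k$. We prove that the $N$-period optimizers do this in the limit, and use the remaining freedom to fit the next order. A count of equations then suggests $\cE_N\asymp N^{-k}$. For generic payoffs this is correct only when there are at least two spare securities. For $d\ge2$ we obtain
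\begin{equation}\label{eq:stair}
\cE_N\asymp
\begin{cases}
N^{-k+1/2},& m=D_k,\\
N^{-k}\log N,& m=D_k+1,\\
N^{-k},& D_k+2\le m<D_{k+1}.
\end{cases}
\end{equation}
The last line and all upper bounds hold for almost every payoff vector. The first two lower bounds hold for almost every payoff vector in an $L^2$-open and dense set; see Theorem~\ref{thm:main}. Table~\ref{tab} shows the case of two factors. In particular, a generic market completed by exactly $d$ securities has loss of order $N^{-1/2}$, rather than the familiar $N^{-1}$.

\begin{table}[ht]
\centering
\caption{Generic order of the loss with $d=2$ factors.}\label{tab}
\begin{tabular}{@{}lccccccc@{}}
\toprule
$m$&2&3&4&5&6&7, 8&9\\
\midrule
$\cE_N$&$N^{-1/2}$&$N^{-1}\log N$&$N^{-1}$&$N^{-3/2}$&$N^{-2}\log N$&$N^{-2}$&$N^{-5/2}$\\
\bottomrule
\end{tabular}
\end{table}

The scope is as follows. We treat the pre-commitment problem with zero interest rate and, unlike \cite{Src}, without constraints. The classification \eqref{eq:stair} requires smooth, uniformly elliptic, time-homogeneous risk-neutral dynamics and a pricing kernel that is a smooth function of the terminal factor. For $d=1$ we determine the generic order only up to a factor $N^{o(1)}$. Outside the Markovian setting we verify our hypotheses only for $k=1$.

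The closest earlier work concerns discretely rebalanced hedges. The mean-square error $N^{-1}$ of delta hedging is studied by Bertsimas, Kogan and Lo \cite{BKL} and, in several dimensions, by Hujo \cite{Hu}. Brod\'en and Wiktorsson \cite{BW} and Gobet and Makhlouf \cite{GM} obtain faster rates for delta--gamma hedging with one underlying asset. Their fractional exponents come from irregular payoffs, whereas all our data are smooth. Armstrong and Ionescu \cite{AI} prove pathwise convergence of gamma hedging when the hedge ratios are bounded. In these three papers the matching of Greeks is prescribed. A second line of work, in the tradition of Duffie and Huang \cite{DH}, gives conditions under which $d$ securities complete a market because their volatility is invertible almost everywhere \cite{AR,DO,KPr,KPu}. Our critical rates are produced by the null set on which such a matrix is singular.

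We add the following to this literature.
\begin{itemize}
\item Greek matching is derived from optimality. We identify the limit of the whole position vector, including its component in the kernel of the volatility, which convergence of wealth does not detect (Theorems~\ref{thm:select} and~\ref{thm:ito}).
\item The loss is classified for every $m\ge d\ge2$ and generic payoffs, with lower bounds over all strategies on the grid (Theorem~\ref{thm:main}).
\item For $d\ge2$ and generic payoffs, the existence of an optimizer in $\Htwo$, assumed in \cite{Src}, holds for $m\ge d+2$ and fails for $m\in\{d,d+1\}$. For $m\ge D_2$, discrete strategies that approach $u^\dagger$ miss the optimal order (Corollary~\ref{cor:min}).
\end{itemize}

Several tools are borrowed. The change of num\'eraire is that of Gouri\'eroux, Laurent and Pham \cite{GLP}. The backward recursion is a normalized form of the one in \cite{Sch,LN,CK}. The threshold of two spare securities has the same origin as oversampling by two in randomized linear algebra \cite{HMT}, namely the integrability of an inverse Wishart matrix. At the critical values of $m$ that integral diverges. To get sharp bounds for a fixed market we use differentiation of measures, as in the theory of intersections of translated sets \cite{Mat}.

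\paragraph{An example with one redundant asset.}
Let a stock have price $Y_t=y_0+\theta t+W_t$, where $\theta,y_0\ne0$. Let $\lambda$ be the risk aversion and $h=T/N$, and put $\Psi_t=\exp(-\theta W_t-\frac12\theta^2t+\theta^2(T-t))$. With the stock alone the loss is of order $h$. Add a security with price $Y_t^2-t$. The minimum-norm optimizer and the limit of the discrete optimizers are, respectively,
\[
u^\dagger_t=\frac{\theta\Psi_t}{\lambda(1+4Y_t^2)}\,(1,\,2Y_t),
\qquad
u^G_t=\frac{\theta\Psi_t}{\lambda}\Bigl(1+\theta Y_t,\,-\frac\theta2\Bigr),
\]
and $\cE_N\sim\theta^6Te^{\theta^2T}h^2/(12\lambda)$. If the added security is $Y_t^3-3tY_t$ instead, its gamma vanishes at $Y_t=0$ and $\cE_N\asymp h^{3/2}$. See Example~\ref{ex}.

\medskip
Section~2 fixes notation. Section~3 describes the market and reduces the $N$-period problem to one-period regressions. Section~4 proves the selection theorem. Section~5 treats generic securities, and Section~6 concludes. Three auxiliary proofs are in the appendix.

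\section{Preliminaries}

\subsection{Notation}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$, with augmented filtration $(\mathcal F_t)_{t\le T}$. We use the following conventions.
\begin{itemize}
\item $\Htwo$ is the space of predictable $u$ with $\E\int_0^T|u_t|^2dt<\infty$. Vectors and matrices carry the Euclidean norm.
\item $h=T/N\le1/2$ and $t_n=nh$. For a process $S$ we write $S_n=S_{t_n}$ and $\Delta S_n=S_{n+1}-S_n$.
\item A sequence indexed by $0\le n<N$ is identified with the step process that takes its $n$-th value on $(t_n,t_{n+1}]$. Convergence \emph{in measure} refers to $dt\otimes\PP$ as $N\to\infty$.
\item Positive constants $c,C$ do not depend on $N$ or $n$. The letter $w$ denotes a weight $Ce^{C|y|}\ge1$ on $\R^d$. Constants and weights may change from line to line. A function bounded by a weight is called \emph{tempered}.
\end{itemize}

\subsection{Standard facts}

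We use three classical results.
\begin{itemize}
\item A uniformly elliptic diffusion with $C_b^\infty$ coefficients has, over times $s\le T$, a transition density bounded above and below by functions of the form $Cs^{-d/2}e^{-c|y-y'|^2/s}$ \cite{Aro}.
\item If $\mu$ is a locally finite Borel measure on $\R^r$, then $\sup_{0<\eps\le1}\eps^{-r}\mu(B(x,\eps))<\infty$ for Lebesgue-almost every $x$ \cite[Chapter~2]{Mat}.
\item If a smooth map $\Phi(z,A)$ is transversal to a submanifold, then so is $\Phi(\cdot,A)$ for almost every $A$ \cite[Chapter~2]{GP}.
\end{itemize}

\section{Market, admissible portfolios, and the $N$-period problem}

There is a bank account with zero interest and there are $m$ securities with prices
\[
dS_t=\sigma_t(\theta_t\,dt+dW_t)=\sigma_t\,dW^\Q_t,\qquad\sigma_t\in\R^{m\times d}.
\]
The state-price density solves $d\rho_t=-\rho_t\theta_t^\top dW_t$ with $\rho_0=1$, and $d\Q=\rho_T\,d\PP$. The price of the claim $\rho_T$ is
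\[
\Psi_t=\E^\Q[\rho_T\mid\mathcal F_t]>0,\qquad d\Psi_t=\Psi_t\psi_t^\top dW_t^\Q .
\]
\begin{enumerate}
\item[\textbf{(A1)}] The predictable processes $\theta$ and $\psi$ are bounded. The process $\sigma$ is predictable and $\sup_t\E|\sigma_t|^r<\infty$ for every $r\ge1$.
\end{enumerate}
For deterministic $\theta$ we have $\psi=-\theta$.

A portfolio $u$ records the number of units held. It is admissible, written $u\in\cU$, if it is predictable and $\sigma^\top u\in\Htwo$. Its wealth $X=x_0+\int u^\top\sigma\,dW^\Q$ is then a $\Q$-martingale with $X_T\in L^2(\PP)$. For $\lambda>0$ we minimize
\[
J(u)=\frac\lambda2\Var(X_T)-\E X_T .
\]
Since $\E[\rho_TX_T]=x_0$ and $\E\rho_T^2=\Psi_0$,
\begin{equation}\label{eq:square}
J(u)=J_*+\frac\lambda2\Var\Bigl(X_T+\frac{\rho_T}\lambda\Bigr),\qquad J_*=-x_0-\frac{\Psi_0-1}{2\lambda}.
\end{equation}
Hence $J(u)=J_*$ exactly when $X=x_0+(\Psi_0-\Psi)/\lambda$, that is, when
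\begin{equation}\label{eq:optset}
\sigma_t^\top u_t=-\Psi_t\psi_t/\lambda\quad\text{a.e.}
\end{equation}
If $\rank\sigma=d$ a.e., the pointwise shortest solution is $u^\dagger=-\sigma(\sigma^\top\sigma)^{-1}\Psi\psi/\lambda$. Truncating it shows that the infimum of $J$ over $\cU\cap\Htwo$ is also $J_*$. This infimum is attained if and only if $u^\dagger\in\Htwo$.

Let $\cU_N\subset\cU$ consist of the portfolios equal to an $\mathcal F_{t_n}$-measurable vector $u_n$ on each $(t_n,t_{n+1}]$. The loss is
\[
\cE_N=\inf_{u\in\cU_N}J(u)-J_* .
\]

\subsection{Change of num\'eraire}

Define $d\tP=\Psi_0^{-1}\Psi_T\,d\Q=\Psi_0^{-1}\rho_T^2\,d\PP$. Write $\tE_n$ and $\|\cdot\|_{n,r}$ for the conditional expectation and the conditional $L^r$-norm under $\tP$ given $\mathcal F_{t_n}$. For $\pi\in\R^m$ put
\[
\eta_n(\pi)=\frac{\pi^\top\Delta S_n-\Delta\Psi_n}{\Psi_{n+1}},\qquad\text{so that}\quad\tE_n\eta_n(\pi)=0 .
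\]
We consider two minimization problems:
\begin{align}
\delta_n&=\min_\pi\tE_n[\eta_n(\pi)^2],&\Lambda&=\textstyle\sum_{n<N}\delta_n,\label{eq:myopic}\\
1+v_n&=\min_\pi\tE_n\bigl[(1+v_{n+1})(1+\eta_n(\pi))^2\bigr],&v_N&=0.\label{eq:dp}
\end{align}
Both are finite-dimensional least-squares problems. Let $\hat\pi_n$ and $\pi_n$ be their respective minimizers of least norm, and write $\hat\eta_n=\eta_n(\hat\pi_n)$.

\begin{lemma}\label{lem:dp}
Under (A1), $0\le\delta_n\le Ch$ and $0\le v_n\le C$. Let $R_0=1$ and $R_{n+1}=R_n(1+\eta_n(\pi_n))$. Then
\begin{equation}\label{eq:uN}
u^N_n=-\frac{R_n\pi_n}{\lambda(1+v_0)}\quad\text{is optimal in }\cU_N,\qquad
\cE_N=\frac{\Psi_0}{2\lambda}\,\frac{v_0}{1+v_0}.
\end{equation}
All optimizers in $\cU_N$ have the same wealth process.
\end{lemma}

\begin{proof}
The process $1/\Psi$ is a $\tP$-exponential martingale with volatility $-\psi$. Testing with $\pi=0$ gives the upper bounds, and Jensen's inequality gives $v_n\ge0$.

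For $\vartheta\in\cU_N$ set $V^\vartheta=\Psi_0+\int\vartheta^\top dS$ and $R^\vartheta=V^\vartheta/\Psi$. Then $R^\vartheta$ is a $\tP$-martingale and $\E(V_T^\vartheta)^2=\Psi_0\tE(R_T^\vartheta)^2$. On $\{R_n^\vartheta\neq0\}$,
\begin{equation}\label{eq:Rrec}
R_{n+1}^\vartheta=R_n^\vartheta\bigl(1+\eta_n(\vartheta_n/R_n^\vartheta)\bigr).
\end{equation}
Thus $(1+v_n)(R_n^\vartheta)^2$ is a submartingale. For $\vartheta_n=R_n\pi_n$ it is a martingale, and $R^\vartheta_n=R_n$. This choice is admissible. Indeed, $(R_n)$ is a square-integrable $\tP$-martingale, so the corresponding process $V$ is a $\Q$-martingale with $V_T\in L^2(\PP)$. It therefore coincides with the square-integrable solution of the linear BSDE $dV=Z^\top(\theta\,dt+dW)$ with this terminal value.

It follows that $V_T$ has least $L^2(\PP)$-norm among all $V_T^\vartheta$, so it is orthogonal to all $N$-period gains. In particular $\Psi_0\E V_T=\E V_T^2=\Psi_0(1+v_0)$. The wealth of $u^N$ is $X_T=x_0-(V_T-\Psi_0)/(\lambda(1+v_0))$, and
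\[
\lambda(X_T-\E X_T)-1=-V_T/(1+v_0).
\]
Orthogonality of this variable to all gains is the first-order condition for the convex functional $J$. The first two moments of $V_T$ give the formula for $\cE_N$. By \eqref{eq:square}, two optimal terminal wealths differ by a constant. Both wealth processes are $\Q$-martingales starting at $x_0$, so they agree.
\end{proof}

\subsection{Reduction to one-period regressions}

The next estimates need no lower bound on any covariance matrix. This will let us work across the set where the Greeks degenerate. Put
\[
\bar v_n=\tE_nv_{n+1},\qquad e_n=\|v_{n+1}-\bar v_n\|_{n,2}.
\]

\begin{proposition}\label{prop:red}
Under (A1):
\begin{enumerate}
\item[(i)] $v_n\le C\,\tE_n\sum_{j\ge n}\delta_j$, and $c\,\tE\Lambda\le\cE_N\le C\,\tE\Lambda$;
\item[(ii)] $\sum_n\tE e_n^2\le C\,\tE[\Lambda^2]$;
\item[(iii)] $|v_0-\tE\Lambda|\le C(\tE\Lambda\cdot\tE[\Lambda^2])^{1/2}+\sum_n\tE[v_{n+1}\hat\eta_n^2]$;
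\item[(iv)] $\|\eta_n(\pi_n)-\hat\eta_n\|_{n,2}\le e_n+Ce_n^{1/2}\|\hat\eta_n\|_{n,4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\paragraph{Step 1: Upper bound.}
Testing \eqref{eq:dp} with $\hat\pi_n$ gives
\begin{equation}\label{eq:test}
v_n-\bar v_n\le\delta_n+2e_n\delta_n^{1/2}+\tE_n[v_{n+1}\hat\eta_n^2]\le2e_n\delta_n^{1/2}+C\delta_n .
\end{equation}
Let $f(v)=v+v^2$. Since $v$ is bounded, \eqref{eq:test} and Young's inequality give $f(v_n)-f(\bar v_n)\le e_n^2+C\delta_n$. Moreover $\tE_nf(v_{n+1})=f(\bar v_n)+e_n^2$. Hence $f(v_n)\le\tE_nf(v_{n+1})+C\delta_n$. Iteration proves the upper bounds in (i).

\paragraph{Step 2: Fluctuations of the value.}
We use $v_N=0$, the inequality $v_n^2-\bar v_n^2\le2v_n(v_n-\bar v_n)$ and \eqref{eq:test}:
\[
\sum_n\tE e_n^2=\sum_n\tE[v_{n+1}^2-\bar v_n^2]\le\sum_n\tE[v_n^2-\bar v_n^2]\le\frac12\sum_n\tE e_n^2+C\sum_n\tE[v_n\delta_n].
\]
By Step~1 the last sum is at most $C\tE[\Lambda^2]$. This is (ii).

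\paragraph{Step 3: Lower bound.}
We have $v_0=\tE(R_N-1)^2=\sum_n\tE[R_n^2\eta_n(\pi_n)^2]$ and $R_n^2\ge1+2(R_n-1)$. As $R$ is a martingale,
\begin{equation}\label{eq:low}
v_0\ge\sum_n\tE[R_n^2\delta_n]\ge\tE\Lambda+2\tE[(R_N-1)\Lambda]\ge\tE\Lambda-2\bigl(v_0\tE[\Lambda^2]\bigr)^{1/2}.
\end{equation}
Since $\Lambda\le C$, this yields $v_0\ge c\tE\Lambda$ and completes (i). For (iii), combine \eqref{eq:low} with the sum of the expectations of the first inequality in \eqref{eq:test}, and use (i), (ii) and the Cauchy--Schwarz inequality.

\paragraph{Step 4: Comparison of the minimizers.}
Let $\zeta=\eta_n(\pi_n)-\hat\eta_n$. The first-order conditions of \eqref{eq:myopic} and \eqref{eq:dp} give
\[
\tE_n[(1+\hat\eta_n)\zeta]=0,\qquad\tE_n[(1+v_{n+1})(1+\hat\eta_n+\zeta)\zeta]=0 .
\]
Therefore $\tE_n\zeta^2\le-\tE_n[(v_{n+1}-\bar v_n)(1+\hat\eta_n)\zeta]$. Now (iv) follows from H\"older's inequality and $\|v_{n+1}-\bar v_n\|_{n,4}\le Ce_n^{1/2}$.
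\end{proof}

\section{Frequent trading and the selected portfolio}

Fix $k\ge1$. For $1\le j\le k+1$ let $G^j$ be a continuous adapted matrix process with $m$ rows, and let $\gamma^j$ be a continuous adapted vector process with one entry for each column of $G^j$. They represent the Greeks of order $j$ of $S$ and of $\Psi$. We require $G^1=\sigma$ and $\gamma^1=\Psi\psi$. Put $M_j=(G^1,\dots,G^j)$ and
\[
\cN_n(\pi)^2=\sum_{j=1}^{k+1}h^j\bigl|(G_n^j)^\top\pi-\gamma_n^j\bigr|^2,\qquad
\cR_n(\pi)=\cN_n(\pi)+h^{(k+1)/2}(1+|\pi|).
\]
The following hypothesis will be verified in two classes of markets.
\begin{enumerate}
\item[\textbf{(A2)}] (a) For a.e.\ $(t,\omega)$, $M_k$ has full column rank and $M_{k+1}$ has rank $m$.

(b) For all $\pi\in\R^m$,
\[
\pi^\top\Delta S_n-\Delta\Psi_n=\sum_{j=1}^{k+1}h^{j/2}\bigl((G_n^j)^\top\pi-\gamma_n^j\bigr)^\top\xi_n^j+r_n(\pi).
\]
Under $\Q(\cdot\mid\mathcal F_{t_n})$, the coordinates of $\xi_n^1,\dots,\xi_n^{k+1}$ are orthonormal with $L^8$-norms at most $C$, and $r_n(\pi)$ has $L^8$-norm at most $\eps_n\cR_n(\pi)$. Here $\eps_n$ is $\mathcal F_{t_n}$-measurable and tends to $0$ in measure.
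\end{enumerate}
For $f=\pi^\top\Delta S_n-\Delta\Psi_n$ we have
\[
\Psi_n^r\,\tE_n|\eta_n(\pi)|^r=\E^\Q\bigl[|f|^r(\Psi_n/\Psi_{n+1})^{r-1}\mid\mathcal F_{t_n}\bigr].
\]
Since $\psi$ is bounded, each power of $\Psi_n/\Psi_{n+1}$ is $1+O(\sqrt h)$ in every conditional $L^r(\Q)$. Hence (A2)(b) implies
\begin{equation}\label{eq:norms}
\begin{aligned}
\bigl|\Psi_n\|\eta_n(\pi)\|_{n,2}-\cN_n(\pi)\bigr|&\le C(\eps_n+\sqrt h)\,\cR_n(\pi),\\
\Psi_n\|\eta_n(\pi)\|_{n,4}&\le C(1+\eps_n)\,\cR_n(\pi).
\end{aligned}
\end{equation}

\begin{definition}
Under (A2)(a), let $\pi_t^G$ be the unique minimizer in
\begin{equation}\label{eq:greek}
\Gamma_t=\min\Bigl\{\bigl|(G_t^{k+1})^\top\pi-\gamma_t^{k+1}\bigr|^2:\ (G_t^j)^\top\pi=\gamma_t^j\ \text{ for }1\le j\le k\Bigr\}.
\end{equation}
The \emph{Greek-matching portfolio} is $u^G=-\pi^G/\lambda$.
\end{definition}
The constraint with $j=1$ is \eqref{eq:optset}, so $u^G$ is optimal in $\cU$.

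\subsection{The selection theorem}

\begin{theorem}\label{thm:select}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] Suppose that $\tE[\Lambda^2]=o(h^k)$, or that $M_k$ is square and $\tE\Lambda=o(h^{k-1})$. Then every sequence of $N$-period optimizers converges in measure to $u^G$.
\item[(ii)] Suppose that the step processes $h^{-k-1}\delta_n$ are uniformly integrable under $dt\otimes\tP$. Then (i) applies, and
\begin{equation}\label{eq:const}
\lim_{N\to\infty}h^{-k}\cE_N=\frac1{2\lambda}\,\E\int_0^T\frac{\rho_t}{\Psi_t}\,\Gamma_t\,dt<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\paragraph{Step 1: Passage to a fixed $(t,\omega)$.}
Under either hypothesis of (i), $\tE\Lambda\to0$. By Proposition~\ref{prop:red}(i), $v_0\to0$, and $R_n\to1$ and $\tE_nv_{n+1}^2\to0$ in measure. By Proposition~\ref{prop:red}(ii), $h^{-k-1}e_n^2\to0$ in measure under the first hypothesis. Under the second, $h^{-k}e_n^2\to0$ in measure, because $\Lambda\le C$.

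It suffices to argue along subsequences on which these limits and $\eps_n\to0$ hold a.e. Fix such a point $(t,\omega)$ at which (A2)(a) holds, and let $t\in(t_n,t_{n+1}]$. Constants in Steps 2 and 3 may depend on this point.

\paragraph{Step 2: Almost minimizers converge.}
By continuity and $\rank M_{k+1}=m$, for small $h$ and all $\pi$,
\begin{equation}\label{eq:coerc}
\cN_n(\pi)\ge h^{(k+1)/2}(c|\pi|-C),\qquad\cR_n(\pi)\le C\bigl(\cN_n(\pi)+h^{(k+1)/2}\bigr).
\end{equation}
Consider any sequence $\pi'_n$ with
\begin{equation}\label{eq:almost}
\limsup h^{-k-1}\Psi_n^2\|\eta_n(\pi'_n)\|_{n,2}^2\le\Gamma_t .
\end{equation}
By \eqref{eq:norms} and \eqref{eq:coerc}, $\limsup h^{-k-1}\cN_n(\pi_n')^2\le\Gamma_t$ and $\pi'_n$ is bounded. Each limit point satisfies the constraints in \eqref{eq:greek} and has value at most $\Gamma_t$. Hence $\pi_n'\to\pi_t^G$, and the expression in \eqref{eq:almost} converges to $\Gamma_t$.

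As $M_k$ has full column rank, there are vectors tending to $\pi_t^G$ that satisfy the constraints exactly at time $t_n$. They obey \eqref{eq:almost}, so $\hat\pi_n$ does too. Consequently
\begin{equation}\label{eq:point}
h^{-k-1}\delta_n\to\Gamma_t/\Psi_t^2,\qquad\|\hat\eta_n\|_{n,4}=O(h^{(k+1)/2}).
\end{equation}

\paragraph{Step 3: Proof of (i).}
Under the first hypothesis, Proposition~\ref{prop:red}(iv) gives $\|\eta_n(\pi_n)-\hat\eta_n\|_{n,2}=o(h^{(k+1)/2})$. Thus $\pi_n$ satisfies \eqref{eq:almost}, and $\pi_n\to\pi_t^G$. Under the second hypothesis the same estimate gives $\cN_n(\pi_n)=o(h^{k/2})$. Then $(G_n^j)^\top\pi_n-\gamma_n^j\to0$ for $j\le k$. Since $M_k$ is invertible, again $\pi_n\to\pi_t^G$. By \eqref{eq:uN}, $u_n^N\to u^G_t$.

For small $h$, \eqref{eq:norms} and \eqref{eq:coerc} show that $\pi\mapsto\|\eta_n(\pi)\|_{n,2}$ is coercive. So no nonzero position has conditionally zero gain. By Lemma~\ref{lem:dp}, any other optimizer agrees with $u^N$ at almost every such point.

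\paragraph{Step 4: Proof of (ii).}
The variables $h^{-k}\Lambda$ are uniformly integrable, while $\Lambda$ is bounded and tends to $0$ in probability. Hence $\tE[\Lambda^2]=o(h^k)$. By \eqref{eq:point} and Vitali's theorem,
\[
h^{-k}\tE\Lambda\to\tE\int_0^T\Gamma_t\Psi_t^{-2}\,dt<\infty .
\]
The process $h^{-k-1}\tE_n[v_{n+1}\hat\eta_n^2]$ is dominated by $Ch^{-k-1}\delta_n$. It is also at most $h^{-k-1}\|v_{n+1}\|_{n,2}\|\hat\eta_n\|_{n,4}^2$, which tends to $0$ in measure. Proposition~\ref{prop:red}(iii) now gives $v_0=\tE\Lambda+o(h^k)$. The density of $\tP$ on $\mathcal F_t$ is $\rho_t\Psi_t/\Psi_0$, so \eqref{eq:uN} yields \eqref{eq:const}.
\end{proof}

\begin{remark}
Replace the securities by $BS$, where $B$ is a constant invertible matrix. Then $u^G$ becomes $(B^\top)^{-1}u^G$, which represents the same holdings. The minimum-norm rule does not have this property: it depends on the units in which the securities are quoted.
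\end{remark}

\subsection{Random coefficients}

Write $\sigma^i\in\R^d$ for the $i$-th row of $\sigma$, and put $\sigma^0=\Psi\psi$.

\begin{theorem}\label{thm:ito}
Assume (A1), and let $d\sigma^i_t=\mu^i_t\,dt+\kappa_t^i\,dW_t$ for $0\le i\le m$. Suppose that the $d\times d$ processes $\kappa^i$ are continuous and that $\sup_t(|\mu^i_t|+|\kappa^i_t|)$ has all moments. Suppose also that $\sup_t\E|(\sigma_t^\top\sigma_t)^{-1}|^2<\infty$, and that the vectors $(\sigma^i,\kappa^i)$, $1\le i\le m$, are linearly independent a.e.

Then the $N$-period optimizers converge in measure to $-\pi^G/\lambda$, where $\pi^G$ minimizes $|\sum_{i\ge1}\pi^i\kappa^i-\kappa^0|$ subject to $\sum_{i\ge1}\pi^i\sigma^i=\sigma^0$. Moreover,
\[
\lim_{N\to\infty}N\cE_N=\frac T{4\lambda}\,\E\int_0^T\frac{\rho_t}{\Psi_t}\Bigl|\sum_{i\ge1}\pi_t^{G,i}\kappa^i_t-\kappa^0_t\Bigr|^2dt .
\]
\end{theorem}

\begin{proof}
Take $k=1$. Let $G^2$ have rows $\kappa^i/\sqrt2$, let $\gamma^2=\kappa^0/\sqrt2$, and put
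\[
\xi^1_n=h^{-1/2}\Delta W_n^\Q,\qquad
(\xi_n^2)_{ab}=\frac{\sqrt2}h\int_{t_n}^{t_{n+1}}(W^{\Q,b}_s-W^{\Q,b}_{t_n})\,dW_s^{\Q,a}.
\]
These variables are conditionally orthonormal, and their law does not depend on $h$. By the Burkholder--Davis--Gundy inequality and dominated convergence,
\[
\sigma^i_s=\sigma^i_n+\kappa^i_n(W^\Q_s-W^\Q_{t_n})+o(\sqrt h)
\]
in every $L^r$, uniformly in $n$ and $s\in[t_n,t_{n+1}]$. Integrating gives (A2)(b), with $\eps_n\to0$ in every $L^r$ uniformly in $n$. Condition (A2)(a) is assumed.

Now test \eqref{eq:norms} with $\pi=\sigma_n(\sigma_n^\top\sigma_n)^{-1}\sigma_n^0$. This bounds $h^{-2}\delta_n$ by $1+|(\sigma_n^\top\sigma_n)^{-1}|$ times a variable with bounded moments of all orders. The density $d\tP/d\PP$ has all moments, so $h^{-2}\delta_n$ is bounded in $L^{3/2}(dt\otimes\tP)$. Theorem~\ref{thm:select}(ii) applies.
\end{proof}

\section{Diffusion model with generic redundant assets}

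\subsection{The model and the main theorem}

Let $\mathcal G$ be the space of smooth functions on $\R^d$ whose derivatives of every order $\ge0$ are tempered.
\begin{enumerate}
\item[\textbf{(A3)}] The factor solves $dY_t=b(Y_t)\,dt+a(Y_t)\,dW^\Q_t$ with $Y_0=y_0\in\R^d$. Here $a,b\in C_b^\infty$ and $aa^\top\ge cI$. The pricing kernel is $\rho_T=e^{\varphi(Y_T)}$, where $\varphi$ is smooth and nonconstant, with bounded derivatives of every order $\ge1$. The prices are $S_t=\E^\Q[g(Y_T)\mid\mathcal F_t]$ for a payoff vector $g\in\mathcal G^m$.
\end{enumerate}
This includes the multidimensional Black--Scholes model with nonzero risk premium, together with calls and puts that expire after $T$.

Let $\mathcal P_s$ be the $\Q$-semigroup of $Y$, with generator $\mathcal A$. Then $S_t=F(t,Y_t)$ and $\Psi_t=\Psi(t,Y_t)$, where $F(t,\cdot)=\mathcal P_{T-t}g$ and $\Psi(t,\cdot)=\mathcal P_{T-t}e^\varphi$. Differentiating the stochastic flow shows that all derivatives of $F$ and $\Psi$ are tempered. The functions $e^{\mp\varphi}\mathcal P_{T-t}e^{\pm\varphi}$ solve Feynman--Kac equations with $C_b^\infty$ coefficients and terminal value $1$. They therefore lie in $C_b^\infty$ and are bounded away from zero. Thus $1/\Psi$ is tempered, and
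\[
\theta=a^\top\nabla\log\mathcal P_{T-t}e^{-\varphi},\qquad\psi=a^\top\nabla\log\Psi
\]
lie in $C_b^\infty$. In particular (A1) holds, and $Y$ satisfies Gaussian bounds under $\PP$, $\Q$ and $\tP$.

The normalized Greeks of order $j$ of a function $f$ at $z=(t,y)$ are
\[
\mathsf G_jf(z)=\Bigl(\frac1{\sqrt{\alpha!}}\,\partial_x^\alpha f(t,y+a(y)x)\big|_{x=0}\Bigr)_{|\alpha|=j}.
\]
They differ from the ordinary derivatives of order $j$ by a linear map that is smooth and bounded, with bounded inverse. Let $G^j(z)$ have rows $\mathsf G_jF^i(z)$, and let $\gamma^j=\mathsf G_j\Psi$. Then $M_j(z)$ is an $m\times D_j$ matrix. For $D_j\le m$ put
\[
s_j(z)=\min_{|x|=1}|M_j(z)x|,\qquad s_0=1 .
\]
These functions are locally Lipschitz, with tempered Lipschitz constants. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:hermite}
Under (A3), condition (A2)(b) holds for every $k\ge1$, with $\eps_n=w(Y_n)\sqrt h$.
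\end{lemma}

\begin{lemma}\label{lem:probe}
Given $a,b,T$ and $k$, there is a finite family $\chi=(\chi^1,\dots,\chi^L)$ of payoffs in $C_b^\infty$ whose $L\times D_{k+1}$ matrix $H(z)$ of Greeks is bounded and satisfies $H^\top H\ge cI$ on $[0,T]\times\R^d$.
\end{lemma}

Fix such a family. We say that a property holds for \emph{almost every payoff vector} if, for every $g^0\in\mathcal G^m$, it holds for
\[
g=g^0+A\chi\quad\text{for Lebesgue-almost every }A\in\R^{m\times L}.
\]
This is prevalence with a finite-dimensional probe, as in \cite{HSY}. Constants and weights may depend on $g$. Finally, define
\[
O=\{z\in(0,T)\times\R^d:\gamma^1(z)\ne0\},\qquad\cZ=\{z\in O:\rank M_k(z)<D_k\}.
\]
The open set $O$, on which the optimal exposure is nonzero, is nonempty because $\varphi$ is not constant.

\begin{theorem}\label{thm:main}
Assume (A3) and $m\ge d$. Let $D_k\le m<D_{k+1}$ and $p=m-D_k$. The following hold for almost every payoff vector.
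\begin{enumerate}
\item[(i)] Condition (A2) holds, and every sequence of $N$-period optimizers converges in measure to $u^G$.
\item[(ii)] If $p\ge2$, then \eqref{eq:const} holds and the limit is strictly positive.
\item[(iii)] If $d\ge2$, then $\cE_N\le CN^{-k}\log N$ for $p=1$ and $\cE_N\le CN^{-k+1/2}$ for $p=0$. If $d=1$, so that $k=m$ and $p=0$, then $\cE_N=O(N^{-k+1/2+\eps})$ for every $\eps>0$.
\item[(iv)] If $\cZ\ne\varnothing$, then $\cE_N\ge cN^{-k}\log N$ for $p=1$ and $\cE_N\ge cN^{-k+1/2}$ for $p=0$.
\end{enumerate}
The bounds in (iii) and (iv) are for large $N$. Moreover, for $p\in\{0,1\}$ the payoff vectors with $\cZ\neq\varnothing$ contain an open and dense subset of $\mathcal G^m$ for the norm $\|g(Y_T)\|_{L^2(\Q)}$.
\end{theorem}

\subsection{From the degeneracy set to the loss}

Let $\nu(dz)=e^{-K|y|}\,dt\,dy$ on $[0,T]\times\R^d$, for some $K>0$.

\begin{proposition}\label{prop:geom}
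Assume (A3), and let $k\ge1$ satisfy $D_k\le m$.
\begin{enumerate}
\item[(a)] Suppose that $s_k(0,y_0)>0$, that $s_{k-1}\ge1/w$, and that $\nu\{s_k\le\eps\}\le C\eps^\ell$ for all $\eps>0$.
If $\ell=1$, then $\tE\Lambda=O(h^{k-1/2})$.
If $\ell=2$, then $\tE\Lambda=O(h^k\log\frac1h)$ and $\tE[\Lambda^2]=o(h^k)$.
If $\ell=3$, then the processes $h^{-k-1}\delta_n$ are uniformly integrable under $dt\otimes\tP$.
\item[(b)] Suppose that $s_k$ vanishes on a submanifold of codimension $\ell\in\{1,2\}$ through a point $z_0\in(0,T)\times\R^d$. Suppose also that, at $z_0$,
\begin{equation}\label{eq:good}
\rank M_k=D_k-1,\qquad\rank M_{k+1}=m,\qquad\gamma:=(\gamma^1,\dots,\gamma^k)\notin\operatorname{range}M_k^\top .
\end{equation}
Then, for small $h$, $\tE\Lambda\ge ch^{k-1/2}$ if $\ell=1$, and $\tE\Lambda\ge ch^k\log\frac1h$ if $\ell=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Markov property, $\delta_n=\delta(t_n,Y_n)$ for a deterministic function $\delta$ that depends on $h$.

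\paragraph{Step 1: A ridge bound.}
By \eqref{eq:norms} and Lemma~\ref{lem:hermite},
\[
\delta\le w\,h^{k+1}+w\min_\pi\Bigl\{\sum_{j\le k}h^j|(G^j)^\top\pi-\gamma^j|^2+h^{k+1}|\pi|^2\Bigr\}.
\]
The minimum equals $h^{k+1}\gamma^\top(M_k^\top M_k+I_h)^{-1}\gamma$, where $I_h$ is diagonal with entries $h^{k+1-j}$ on the block of order $j$.

Fix $0\le i\le k$ and a unit vector $x=(x',x'')$, where $x'$ contains the orders up to $i$. Then
\[
x^\top(M_k^\top M_k+I_h)x\ge h^{k-i}\bigl(|M_kx|^2+|x''|^2\bigr),
\qquad
s_i\le s_i|x'|+s_i|x''|\le|M_kx|+w|x''| .
\]
So the least eigenvalue is at least $h^{k-i}s_i^2/w$ for each $i$, and
\begin{equation}\label{eq:ridge}
\delta\le w\,h^{k+1}\Bigl(\sum_{i=0}^kh^{k-i}s_i^2\Bigr)^{-1}.
\end{equation}

\paragraph{Step 2: First moments.}
Put $\Theta_h=(h+s_k^2)^{-1}$. Each $s_j$ changes by at most $wh$ over one time step. Hence \eqref{eq:ridge} and $s_{k-1}\ge1/w$ give
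\begin{equation}\label{eq:theta}
h^{-k-1}\delta(t_n,y)\le w(y)\,\Theta_h(t,y),\qquad t\in[t_n,t_{n+1}].
\end{equation}
On a neighbourhood of $(0,y_0)$, $\Theta_h$ is bounded uniformly in $h$. Outside it, the density of $Y_t$ is at most $Ce^{-c|y|^2}$. Thus, for each $r\ge1$ and each weight $w$,
\begin{equation}\label{eq:occ}
\sum_nh\,\tE\bigl[w(Y_n)(h^{-k-1}\delta_n)^r\bigr]\le C+C\int\Theta_h^r\,d\nu .
\end{equation}
The volume hypothesis shows that $\int\Theta_h\,d\nu$ is $O(h^{-1/2})$ for $\ell=1$ and $O(\log\frac1h)$ for $\ell=2$. For $\ell=3$ it shows that $\int\Theta_h^{5/4}d\nu$ is bounded. This proves (a), except for the second moment.

\paragraph{Step 3: The second moment for $\ell=2$.}
Here $\int\Theta_h^2\,d\nu\le C/h$, so \eqref{eq:occ} gives $\sum_n\tE\delta_n^2\le Ch^{2k}$. Fix $\tau>0$ and let $h\le\tau$. The pairs with $|t_n-t_j|\le\tau$ contribute at most $C\tau h^{2k-1}$ to $\tE[\Lambda^2]$.

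Over times longer than $\tau$, the transition density is at most $C_\tau e^{-c|y-y'|^2}$. By \eqref{eq:theta},
\[
\tE_n\sum_{t_j>t_n+\tau}\delta_j\le C_\tau\,w(Y_n)\,h^k\int\Theta_h\,d\nu .
\]
By \eqref{eq:occ}, the remaining pairs contribute at most $C_\tau h^{2k}\log^2\frac1h$. Hence $\limsup h^{-k}\tE[\Lambda^2]\le C\tau$, and $\tau$ is arbitrary.

\paragraph{Step 4: Proof of (b).}
Let $x(z)$ be a unit vector with $|M_kx|=s_k$. By \eqref{eq:good}, on a small neighbourhood $U$ of $z_0$ we have $|x^\top\gamma|\ge c$, and \eqref{eq:coerc} holds uniformly. For every $\pi$,
\[
c\le|M_k^\top\pi-\gamma|+s_k|\pi|\le h^{-k/2}\cN_n(\pi)+Cs_k\bigl(1+h^{-(k+1)/2}\cN_n(\pi)\bigr).
\]
Shrink $U$ so that $Cs_k\le c/2$. Then $\cN_n(\pi)^2\ge ch^{k+1}/(h+s_k^2)$. In particular $\cR_n\le C\cN_n$. So \eqref{eq:norms} gives $\delta\ge ch^{k+1}/(h+s_k^2)$ on $U$ for small $h$.

The density of $Y_t$ is bounded below on $U$. Moreover $s_k\le C\dist(\cdot,\mathcal M)$, where $\mathcal M$ is the given submanifold. For a smaller neighbourhood $U'$ it follows that
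\[
\tE\Lambda\ge ch^k\int_{U'}\frac{dz}{h+\dist(z,\mathcal M)^2}.
\]
The integral has order $h^{-1/2}$ in codimension one and order $\log\frac1h$ in codimension two.
\end{proof}

\begin{example}\label{ex}
In the example of the introduction take $a=1$, $b=0$ and $k=m=2$. Then $s_1\ge1$ and $\gamma^j=(-\theta)^j\Psi/\sqrt{j!}$.

For $Y^2-t$ we have $\det M_2=\sqrt2$, so Proposition~\ref{prop:geom}(a) holds with $\ell=3$. Here $\Gamma=\theta^6\Psi^2/6$ and $\E[\rho_t\Psi_t]=e^{\theta^2T}$. Formula \eqref{eq:const} gives the stated constant.

For $Y^3-3tY$ we have $\det M_2=3\sqrt2\,y$, and \eqref{eq:good} holds at $y=0$. Both parts of Proposition~\ref{prop:geom} apply with $\ell=1$, so $\cE_N\asymp h^{3/2}$.
\end{example}

\subsection{The degeneracy set of generic payoffs}

From now on $D_k\le m<D_{k+1}$. Fix $g^0$, and take $K$ large in terms of the growth of its Greeks. We have
\begin{equation}\label{eq:affine}
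M_{k+1}(z;A)=M_{k+1}(z;0)+AH(z).
\end{equation}
Suppose that $A$ is uniformly distributed on a ball. By Lemma~\ref{lem:probe}, $M_j(z;A)$ then has, for $j\le k+1$, a bounded density supported in a ball. The bound and the radius do not depend on $z$.

\begin{lemma}\label{lem:volume}
Let $1\le j\le k$. For almost every $A$ there is $C<\infty$ such that
\begin{equation}\label{eq:volume}
\nu\{s_j\le\eps\}\le C\eps^{m-D_j+1}\qquad\text{for all }\eps>0 .
\end{equation}
If $m-D_j\ge d+1$, then also $s_j\ge1/w$ for these $A$.
\end{lemma}

\begin{proof}
\paragraph{Step 1: Reduction to translations.}
Write $D=D_j$ and keep the first $D$ columns of $H$. By the Cauchy--Binet formula, $[0,T]\times\R^d$ splits into finitely many Borel sets. On each of them, a fixed choice of $D$ rows gives a submatrix $H'$ with bounded inverse. Restrict $\nu$ to one such set. Let $A'$ consist of the corresponding $D$ columns of $A$, and freeze the others. Then
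\[
M_j(z;A)=(B(z)+A')H'(z),
\]
where $B$ is tempered, with exponential rate depending only on $g^0$. Let $\mathcal V$ be the cone of $m\times D$ matrices of rank less than $D$. The least singular value of a matrix is its distance to $\mathcal V$. Hence $s_j(z)\ge c\dist(B(z)+A',\mathcal V)$.

\paragraph{Step 2: A measure on the parameter space.}
Let $q=mD-(m-D+1)$, and let $\mathcal H$ be $q$-dimensional Hausdorff measure restricted to $\mathcal V$. Denote closed balls by $\mathbb B$. By Lemma~\ref{lem:haus},
\[
\mathcal H(\mathbb B(0,r))=Cr^q,\qquad\mathcal H(\mathbb B(X,\eps))\ge c\eps^q\quad\text{for }X\in\mathcal V .
\]
Define $\mu(E)=\int\mathcal H(B(z)+E)\,\nu(dz)$ for Borel sets $E\subset\R^{m\times D}$. For large $K$ this measure is locally finite. If $\dist(B(z)+A',\mathcal V)\le\eps$, then $\mathbb B(B(z)+A',2\eps)$ contains a ball of radius $\eps$ centred on $\mathcal V$. Therefore
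\[
c\eps^q\,\nu\{\dist(B+A',\mathcal V)\le\eps\}\le\mu(\mathbb B(A',2\eps)).
\]
For almost every $A'$ the right side is $O(\eps^{mD})$ as $\eps\downarrow0$, by differentiation of measures. Since $\nu$ is finite, Fubini's theorem gives \eqref{eq:volume}.

\paragraph{Step 3: High codimension.}
Suppose that $s_j(z)\le\eps\le1$ with $\eps>0$. Then $s_j\le2\eps$ within distance $\eps/w(y)$ of $z$. If $m-D_j\ge d+1$, then \eqref{eq:volume} gives $e^{-K|y|}(\eps/w)^{d+1}\le C\eps^{d+2}$. Thus $\eps\ge1/w(y)$ for a new weight $w$, which proves the last assertion.
\end{proof}

\begin{lemma}\label{lem:good}
Let $p\in\{0,1\}$. For almost every $A$, either $\cZ=\varnothing$ or the hypotheses of Proposition~\ref{prop:geom}(b) hold with $\ell=p+1$.
\end{lemma}

\begin{proof}
By \eqref{eq:affine}, $\Phi(z,A)=(z,M_{k+1}(z;A))$ is a submersion onto $O\times\R^{m\times D_{k+1}}$. For $r\ge1$ let $Z_r$ be the submanifold on which the first $D_k$ columns have rank $D_k-r$. Locally it is the zero set of a $(p+r)\times r$ Schur complement. For almost every $A$, the map $\Phi(\cdot,A)$ is transversal to every $Z_r$.

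At a point mapped into $Z_r$, the Schur complement is then a submersion in $z$. It therefore takes values of rank $r-1$ nearby. So if $\cZ\ne\varnothing$, the set $\mathcal M_A=\Phi(\cdot,A)^{-1}(Z_1)$ is a nonempty manifold of codimension $p+1$.

Let $Z'\subset Z_1$ be the set where \eqref{eq:good} fails. The third condition fails only if the kernel line of $M_k$ is orthogonal to $\gamma(z)\neq0$. The second fails only if the last $D_{k+1}-D_k\ge p+1$ columns do not span the quotient of $\R^m$ by the column space of $M_k$, which has dimension $p+1$. Hence $Z'$ is a null set in $Z_1$, and $\Phi^{-1}(Z')$ is null in the manifold $\Phi^{-1}(Z_1)$. The projection of this manifold to $A$ is a submersion at the points of transversality. By Fubini's theorem in local coordinates, for almost every $A$ condition \eqref{eq:good} holds at almost every point of $\mathcal M_A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

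\begin{proof}
\paragraph{Step 1: Rank conditions.}
For fixed $z$ and almost every $A$, $M_k(z)$ has rank $D_k$ and $M_{k+1}(z)$ has rank $m$. In particular $s_k(0,y_0)>0$. If $z\in O$, then for almost every $A$ the nonzero vector $(\gamma^1,\dots,\gamma^{k+1})$ lies outside the row space of $M_{k+1}$, because $m<D_{k+1}$. By Fubini's theorem and Lemma~\ref{lem:hermite}, for almost every $A$ condition (A2) holds and $\Gamma>0$ a.e.\ on $O$.

\paragraph{Step 2: Parts (i)--(iii) for $d\ge2$.}
If $k\ge2$, then
\[
m-D_{k-1}\ge\binom{d+k-1}{k}\ge\frac{d(d+1)}2\ge d+1,
\]
so $s_{k-1}\ge1/w$ by Lemma~\ref{lem:volume}. For $k=1$ this bound is trivial. By the same lemma, Proposition~\ref{prop:geom}(a) applies with $\ell=\min\{p+1,3\}$. Part (iii) follows from Proposition~\ref{prop:red}(i).

For $p\ge2$, Theorem~\ref{thm:select}(ii) gives (i) and (ii). For $p=1$ the first hypothesis of Theorem~\ref{thm:select}(i) holds, and for $p=0$ the second one holds.

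\paragraph{Step 3: Parts (i) and (iii) for $d=1$.}
Now $D_j=j$ and $k=m$. If $k\ge2$, then $s_{k-2}\ge1/w$, by Lemma~\ref{lem:volume} or because $s_0=1$. By \eqref{eq:ridge}, the bounds \eqref{eq:theta} and \eqref{eq:occ} therefore hold, for every $k\ge1$, with
\[
\Theta_h=(s_k^2+hs_{k-1}^2+h^2)^{-1}\le h^{-2+3\beta/2}(s_ks_{k-1})^{-\beta},\qquad0<\beta<1 .
\]
Let $\varrho_i$ be the distance from the $i$-th column of $M_k$ to the span of the preceding columns. The product of the singular values of $M_j$ is $\varrho_1\cdots\varrho_j$. Hence
\[
(s_ks_{k-1})^{-\beta}\le w\,\varrho_m^{-\beta}\prod_{i<m}\varrho_i^{-2\beta}.
\]
Each $\varrho_i$ is a distance to a subspace of codimension at least $m-i+1$. Let $A$ be uniform on a ball, use the density bound after \eqref{eq:affine}, and integrate over the columns, starting with the last. The mean of the right side is then at most a weight whose exponential rate depends only on $g^0$. So $\int(s_ks_{k-1})^{-\beta}d\nu<\infty$ for almost every $A$. Letting $\beta\uparrow1$ along a sequence proves (iii). Part (i) follows from the second hypothesis of Theorem~\ref{thm:select}(i).

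\paragraph{Step 4: Part (iv).}
Combine Lemma~\ref{lem:good} with Propositions~\ref{prop:geom}(b) and~\ref{prop:red}(i).

\paragraph{Step 5: Degeneracy is open and dense.}
Let $\mathcal D$ be the set of payoff vectors for which, at some point of $O$, $M_k$ has rank $D_k-1$ and its Schur complement is a submersion. We have $\|F(t,Y_t)\|_{L^2(\Q)}\le\|g(Y_T)\|_{L^2(\Q)}$. By the Gaussian lower bound and interior parabolic estimates, $g\mapsto F$ is continuous into $C^\infty_{\rm loc}((0,T)\times\R^d)$. A zero at which a map is a submersion persists under $C^1$-small perturbations. Hence $\mathcal D$ is open.

For density, choose $y_*$ with $\nabla\varphi(y_*)\ne0$ and put $x=y-y_*$. Use a cutoff function on a small ball to change $g$ so that, near $y_*$, its components are
\[
x^\alpha\ \ (1\le|\alpha|\le k,\ x^\alpha\ne x_1^k),\qquad x_1^{k+1},\qquad\text{and, if }p=1,\quad x_1^kx_2 .
\]
Note that $p=1$ forces $d\ge2$. The change is arbitrarily small in $L^2$. At $(T,y_*)$ the matrix of ordinary derivatives of orders $1,\dots,k$ has rank $D_k-1$. At time $T$ its Schur complement is $(k+1)!\,x_1$ if $p=0$, and $((k+1)!\,x_1,\,k!\,x_2)$ if $p=1$. This is a submersion in $y$. Since $F$ is smooth up to $t=T$, there is such a zero near $y_*$ for every $t<T$ close to $T$. These zeros lie in $O$. So the new payoff vector belongs to $\mathcal D$.
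\end{proof}

\subsection{Comparison with the minimum-norm portfolio}

\begin{corollary}\label{cor:min}
Assume (A3) and $m\ge d$. The following hold for almost every payoff vector.
\begin{enumerate}
\item[(a)] If $m\ge d+2$, then $u^\dagger\in\Htwo$. If $d\ge2$, $m\in\{d,d+1\}$ and $\cZ\ne\varnothing$, then $J$ has no minimizer in $\cU\cap\Htwo$.
\item[(b)] If $m>d$, then $u^G\ne u^\dagger$ on a set of positive measure.
\item[(c)] If $m\ge D_2$, then $N\cE_N\to0$. However, $\liminf N(J(\tilde u^N)-J_*)>0$ for every sequence $\tilde u^N\in\cU_N$ that converges in measure to $u^\dagger$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $|u^\dagger|\le w/s_1$ and $s_1(0,y_0)>0$. For $m\ge d+2$, \eqref{eq:volume} gives $\int s_1^{-2}d\nu<\infty$. The Gaussian upper bound then gives $u^\dagger\in\Htwo$. In the other case $k=1$. Near the point given by Lemma~\ref{lem:good}, with $x$ and $\mathcal M$ as in the proof of Proposition~\ref{prop:geom}(b),
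\[
\lambda|u^\dagger|\ge|x^\top\gamma^1|/s_1\ge c/\dist(z,\mathcal M).
\]
This is not square integrable, because $\mathcal M$ has codimension at most two.

(b) Fix $z\in O$. The vector $\pi^\dagger=-\lambda u^\dagger$ is nonzero and depends on $A$ only through $G^1$. Given $G^1$, the matrix $G^2$ has a density. By Fubini's theorem, for almost every $A$,
\begin{equation}\label{eq:mismatch}
(G^2)^\top\pi^\dagger\ne\gamma^2\quad\text{a.e.\ on }O .
\end{equation}
This proves (b) for $k\ge2$. For $k=1$, choose a nonzero $\pi'\in\ker(G^1)^\top$ depending only on $G^1$. If $\pi^G=\pi^\dagger$, then $(G^2)^\top\pi^\dagger-\gamma^2$ is orthogonal to $(G^2)^\top\pi'$. Since $\pi^\dagger$ and $\pi'$ are linearly independent, these two vectors have a joint density given $G^1$. So this is a null event.

(c) The first claim follows from Theorem~\ref{thm:main}. Suppose that $J(\tilde u^N)-J_*=o(h)$ along a subsequence. Put $\vartheta=-\lambda\tilde u^N$ and $\zeta=V_T^\vartheta-\Psi_T$. From $\E[\rho_T\zeta]=0$ we get $\E\zeta^2\le\Psi_0\Var\zeta$. By \eqref{eq:square},
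\[
\tE(R_T^\vartheta-1)^2\le\Var\zeta=2\lambda\bigl(J(\tilde u^N)-J_*\bigr)=o(h).
\]
Hence $R^\vartheta_n\to1$ in measure. By \eqref{eq:Rrec}, also $h^{-1}\|\eta_n(\vartheta_n/R_n^\vartheta)\|_{n,2}\to0$ in measure. Since $\vartheta_n/R^\vartheta_n\to\pi^\dagger$, \eqref{eq:norms} gives $h^{-1}\cN_n(\vartheta_n/R^\vartheta_n)\to0$ in measure. Thus $(G^2)^\top\pi^\dagger=\gamma^2$ a.e., which contradicts \eqref{eq:mismatch}.
\end{proof}

\section{Conclusion}

In the diffusion model (A3) with generic payoffs, discrete trading resolves the non-uniqueness caused by redundant assets. The limit is the Greek-matching portfolio. For $d\ge2$, each further order of Greeks that can be matched gains a power of $N$. The full gain needs two securities more than the count of equations, and so does square integrability of the continuous-time positions. Portfolio constraints, higher orders for path-dependent pricing kernels, the constants in the two critical cases, and possible logarithmic factors for $d=1$ are not settled here.

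\section{Appendix}

\subsection{Proof of Lemma \ref{lem:hermite}}

\begin{proof}
Condition on $Y_n=y$. Put $f=\pi^\top F-\Psi$ and $\tilde f(\tau,x)=f(t_n+\tau,y+a(y)x)$. Then $\partial_\tau\tilde f=-\tilde{\mathcal A}\tilde f$. The operator $\tilde{\mathcal A}$ has no term of order zero, its coefficients are bounded in $C_b^\infty$ uniformly in $y$, and its principal part at $x=0$ is $\frac12\Delta_x$. Hence, at the origin and for $j=2i+|\alpha|\ge1$,
\begin{equation}\label{eq:jets}
\partial_\tau^i\partial_x^\alpha\tilde f=(-\tfrac12\Delta_x)^i\partial_x^\alpha\tilde f+O\Bigl(\sum_{1\le l<j}|\mathsf G_lf|\Bigr).
\end{equation}
Let $\Xi=h^{-1/2}a(y)^{-1}\Delta Y_n$ and $Z=h^{-1/2}\Delta W^\Q_n$. Then $\Xi=Z+O(\sqrt h)$ in every $L^r(\Q)$. Taylor's formula gives
\[
\tilde f(h,\sqrt h\,\Xi)-\tilde f(0,0)=\sum_{1\le2i+|\alpha|\le k+1}h^{i+|\alpha|/2}\,\partial_\tau^i\partial_x^\alpha\tilde f(0,0)\,\frac{\Xi^\alpha}{i!\,\alpha!}+r'.
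\]
The derivatives of $F$ and $\Psi$ are tempered, and $\Delta Y_n$ has bounded exponential moments. So $\|r'\|_{L^8}\le w(y)h^{(k+2)/2}(1+|\pi|)$.

Replace $\Xi$ by $Z$ and drop the error term in \eqref{eq:jets}. This changes the sum by at most $C\sqrt h\,\cN_n(\pi)$ in $L^8$. The Hermite polynomials satisfy $\mathrm{He}_\alpha=e^{-\Delta_x/2}x^\alpha$. Therefore the remaining terms with $2i+|\alpha|=j$ add up to
\[
h^{j/2}\sum_{|\alpha|=j}\partial_x^\alpha\tilde f(0,0)\,\frac{\mathrm{He}_\alpha(Z)}{\alpha!}=h^{j/2}(\mathsf G_jf)^\top\xi_n^j,\qquad
\xi^j_n=\Bigl(\frac{\mathrm{He}_\alpha(Z)}{\sqrt{\alpha!}}\Bigr)_{|\alpha|=j}.
\]
These variables are orthonormal and have all moments. Since $\mathsf G_jf=(G^j)^\top\pi-\gamma^j$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}

\begin{proof}
Let $f^1,f^2,\dots$ be the finitely many functions $\cos(x^\top y)$ and $\sin(x^\top y)$ with $x\in\{0,\dots,k+1\}^d$. For a nonzero real polynomial $Q$ of degree at most $k+1$,
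\[
\sum_l|Q(\partial)f^l(y)|^2=\sum_x|Q(\mathrm ix)|^2>0,
\]
and the sum does not depend on $y$. So the matrix of derivatives of this family of orders $1,\dots,k+1$ has full column rank, uniformly in $y$. The same holds for every family close enough to it in $C_b^{k+1}$.

The semigroup $\mathcal P_s$ is strongly continuous and analytic on the bounded uniformly continuous functions \cite[Section~3.1]{Lun}. It is therefore so on the domain $E$ of $\mathcal A^r$ with the graph norm. For large $r$, elliptic regularity embeds $E$ continuously in $C_b^{k+1}$. Also $\mathcal P_sE\subset C_b^\infty\subset E$ for $s>0$, so $C_b^\infty$ is dense in $E$.

Each $\mathcal P_s$ has dense range in $E$. Indeed, let a continuous functional $\phi$ annihilate the range, and let $f\in E$. The analytic function $s'\mapsto\phi(\mathcal P_{s'}f)$ vanishes for $s'\ge s$, hence for all $s'>0$. Thus $\phi(f)=0$.

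For each $s\in[0,T]$ we can therefore choose $\chi^{l,s}\in C_b^\infty$ with $\mathcal P_s\chi^{l,s}$ close to $f^l$ in $E$. By strong continuity, the same payoffs work for nearby times. Take a finite subcover of $[0,T]$ and collect the corresponding payoffs. Their Greeks are bounded because the payoffs lie in $E$.
\end{proof}

\subsection{Matrices of deficient rank}

\begin{lemma}\label{lem:haus}
Let $1\le D\le m$ and $q=(D-1)(m+1)=mD-(m-D+1)$. Let $\mathcal H$ be $q$-dimensional Hausdorff measure on the set $\mathcal V$ of $m\times D$ matrices of rank less than $D$. Then $\mathcal H(\mathbb B(0,r))=Cr^q$ with $C<\infty$. Moreover, $\mathcal H(\mathbb B(X,\eps))\ge c\eps^q$ for all $X\in\mathcal V$ and $\eps>0$.
\end{lemma}

\begin{proof}
For $D=1$ the measure is a point mass at $0$. Let $D\ge2$. The set $\mathcal V\cap\mathbb B(0,1)$ is the projection of a compact subset of the $q$-dimensional manifold $\{(X,x):Xx=0,\ |x|=1\}$. So it has finite measure, and the first claim follows by scaling.

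For the second claim, the singular value decomposition lets us assume that $X$ vanishes outside a nonnegative diagonal block $X'$ of size $D-1$. Consider the matrices
\[
\begin{pmatrix}E_1&E_2\\E_3&E_3E_1^{-1}E_2\end{pmatrix},\qquad|E_1-X'-\eps I|\le\frac\eps2,\quad|E_2|\le\eps,\quad|E_3|\le\eps .
\]
They belong to $\mathcal V$. The operator norm of $E_1^{-1}$ is at most $2/\eps$, so they lie within $C\eps$ of $X$. Their orthogonal projection to $(E_1,E_2,E_3)\in\R^q$ has volume $c\eps^q$. Projections do not increase Hausdorff measure. Rescaling $\eps$ finishes the proof.
\end{proof}

\end{document}
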